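# Efficient Estimation of Analytic Density under Interval Censoring: Inspection Schedules as Electrical Networks

Claude

*Autonomous unpublished manuscript*

A lifetime whose density is analytic in a known strip is inspected on a random closed subset of a known bounded window. The density, or the distribution function, is to be estimated at a point. We assume that the density is positive on the window, and that each subinterval is inspected with probability at least a constant times a power of its length. One sieve maximum likelihood estimator, which does not use the law of the inspections, is shown to be locally asymptotically minimax for every such law, outside a set of sample sizes of logarithmic density zero.

The main result concerns finite schedules whose intensity is bounded below and in which close visits are rare. A visit may determine the next one by one of finitely many smooth rules, the other pairs of visits having a joint density. At almost every point, the exact constant is an integral of effective resistances of an electrical network. As a consequence, an arbitrarily small jitter of a periodic schedule can lower the constant by a fixed factor. The risk is also evaluated, under local regularity conditions, when some lifetimes are seen exactly and when visits cluster. In these three cases no sample sizes are excluded.

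Keywords: analytic density, Christoffel function, effective resistance, interval censoring, local minimax risk, sieve maximum likelihood.

## 1 Introduction

Let $X$ be a lifetime with distribution function $F$ and density $f$. Let $S$ be a random closed subset of a bounded window $W=[A,B]$, independent of $X$. It is the set of times at which the subject is inspected. The data are $n$ independent copies of

$$X^-=\sup\{s\in S: s\le X\},\qquad X^+=\inf\{s\in S: s\ge X\},$$

where $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. So we see $X$ if $X\in S$, and otherwise we see the *gap*, or component of $\mathbb R\setminus S$, that contains $X$.

This is the censoring model of Turnbull (1976). It gives right or double censoring when $S$ is an interval, current status data when $S$ is one point, case 2 censoring for two points, and mixed case censoring for a finite set. The law of $S$ is unknown. We estimate $F^{(k)}(x)$ for a fixed $k\ge0$; the density is the case $k=1$.

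For uncensored data, Golubev and Levit (1996) found the exact local minimax risk for a density analytic in a strip of half-width $\delta$. Belitser (1998) treated right censoring with a censoring distribution $G$ whose tail is not too light, and obtained the risk

$$\frac{f(x)}{2\pi\delta(1-G(x))}\,\frac{\log n}{n}. \tag{1}$$

His proof needs unlimited follow-up and the martingale structure of the Kaplan–Meier estimator. Ibragimov (2006) studied entire densities observed on a bounded interval.

The theory for interval censoring is less explicit. In case 2 the information bound for a smooth functional is given by an integral equation (Geskus and Groeneboom (1999)). For $F(x)$, the possibility of close visits changes the rate $n^{-1/3}$ to $(n\log n)^{-1/3}$ (Birgé (1999), Groeneboom and Ketelaars (2011)). Polyanskiy and Wu (2019) characterize minimax risks up to constant factors when the inspection law is known. Efromovich (2021) obtains sharp constants for the integrated risk with current status data.

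The explicit case 2 results assume that successive visits have a joint density. This fails for the most familiar design, in which the next visit takes place a fixed time after the last. We show that the constant is then of a different kind.

Here is a heuristic explanation. Analyticity leaves unknown, near a time $y$, only the frequencies below $\frac12\kappa(y)\log n$, where $\kappa$ depends on $\delta$ and $W$. The Fisher information for a perturbation of $F$ is an electrical energy, in which a gap $(u,v)$ is a resistor of size $F(v)-F(u)$. Now perturb $F$ by a rapid oscillation near $x$. If the visit following $x$ has a continuous distribution, the other end of the resistor cannot follow the oscillation and acts as ground. If that visit is determined by $x$, the oscillation can be copied there, and then at the next visit, which hides it from the data. The copying stops at times where analyticity forbids the frequency. Each frequency should therefore contribute the effective resistance of its own network.

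Theorem 2 proves this, for networks that may be infinite. It rests on Theorem 1, which reduces the statistical problem to an extremal problem for polynomials and needs no smoothness of the law of $S$. Theorem 3 treats exact observations and clustered visits, where the network plays no role at first order.

Several ingredients are borrowed. The lower bound uses the van Trees inequality, as in Belitser (1998). The conformal map below is used for quadrature by Hale and Trefethen (2008), and elliptic functions enter analytic regression on an interval in Levit (2016). For current status data and $k=0$ the extremal problem is the classical one for Christoffel functions (Máté, Nevai and Totik (1991)). Our use of normal families follows Lubinsky (2008). That dependent responses at other times can reduce the variance of a smoother is known in longitudinal regression (Wang (2003)).

## 2 Definitions and main results

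Write $\hat f(t)=\int e^{ity}f(y)dy$ and $\|f\|_\delta^2=(2\pi)^{-1}\int\cosh^2(\delta t)|\hat f(t)|^2dt$.

**Definition.** As in Belitser (1998), $\mathcal F_\delta$ is the class of densities with $\|f\|_\delta^2\le P$, with the topology of the distance $\|f-g\|_\delta+\|f-g\|_1$. A nonempty open $V\subseteq\mathcal F_\delta$ is *admissible* if $\min_Wf$, $F(A)$ and $1-F(B)$ are bounded away from zero on $V$.

Every $f\in\mathcal F_\delta$ that is positive on $W$ has admissible neighbourhoods. From now on $V$ is admissible and $x\in W$. Put $\theta(f)=F^{(k)}(x)$ and

$$r_n(V)=\inf_{\theta_n}\sup_{f\in V}\mathbf E_f(\theta_n-\theta(f))^2 .$$

The infimum includes estimators that use the law of $S$. An estimator is *efficient* if the ratio of its maximal risk over $V$ to $r_n(V)$ tends to one. The following hitting condition is assumed throughout.

**(H)** For some $c_0>0$ and $\beta\ge1$, $\ \mathbf P\{S\cap I\neq\emptyset\}\ge c_0|I|^\beta$ for all intervals $I\subseteq W$.

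**Definition.** Let $\vartheta$ map $\{0<\operatorname{Im}z<\delta\}$ conformally onto a rectangle, sending $A,B,+\infty,-\infty$ to the corners $0,\pi,\pi+i\log\rho,i\log\rho$. This determines $\rho>1$. By reflection, $\zeta=-\cos\vartheta$ maps the strip $|\operatorname{Im}z|<\delta$ onto the interior of the ellipse with foci $\pm1$ and sum of semiaxes $\rho$. It maps $W$ onto $[-1,1]$. Let $\mathcal P_N$ be the space of real polynomials in $\zeta$ of degree at most $N$, regarded as functions on $W$. For $y\in(A,B)$ put $\kappa(y)=\vartheta'(y)/\log\rho$, and for interior $x$ put $a_n=\frac12\kappa(x)\log n$.

The Schwarz–Christoffel formula in the variable $e^{\pi z/\delta}$ gives

$$\kappa(y)=\frac{\pi}{2\delta\mathbf K}\Big[\big(1-e^{-\pi(y-A)/\delta}\big)\big(1-e^{-\pi(B-y)/\delta}\big)\Big]^{-1/2}, \tag{2}$$

where $\mathbf K$ is the complete elliptic integral of the first kind with modulus $e^{-\pi(B-A)/(2\delta)}$. In particular, $\kappa$ increases with the distance from the midpoint of $W$.

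For a function $H$ on $W\cup\{\pm\infty\}$, set $DH=H(X^+)-H(X^-)$ if $X^-<X^+$, and $DH=H'(X)$ otherwise. Write $D_iH$ for the value at the $i$th observation. Distribution functions and their approximations take the values $0$ at $-\infty$ and $1$ at $\infty$. Perturbations take the value $0$ at both.

Let $p(y)=\mathbf P\{y\in S\}$, and let $\mu(du,dv)$ be the expected number of gaps with endpoints in $du$ and $dv$, where $-\infty\le u<v\le\infty$. The information for a perturbation $H\in C^1(W)$ is

$$\mathcal I_f(H)=\mathbf E_f\Big(\frac{DH}{DF}\Big)^2=\int_W\frac{pH'^2}{f}dy+\iint\frac{(H(v)-H(u))^2}{F(v)-F(u)}\mu(du,dv). \tag{3}$$

Define

$$K_N(f)=\sup\{H^{(k)}(x)^2: H\in\mathcal P_N,\ \mathcal I_f(H)\le1\},\qquad K_N(V)=\sup_{f\in V}K_N(f). \tag{4}$$

**Definition.** Let $j_n=\lfloor\log n/(2\log\rho)\rfloor$ and $N^\pm=j_n\pm\lceil\log^2j_n\rceil$. Let $\tilde F_n$ be a measurable maximizer of $\prod_iD_i\Phi$ over the nondecreasing $\Phi\in\mathcal P_{N^+}$ with values in $[0,1]$. The estimator is

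$$\tilde\theta_n=\tilde F_n^{(k)}(x).$$

Let $\tilde K_n$ be given by (4) with $N=N^+$ and with $n^{-1}\sum_i(D_iH/D_i\tilde F_n)^2$ in place of $\mathcal I_f(H)$.

Only $\delta$ and $W$ are used in this construction.

**Theorem 1.** *Under* (H),

$$(1-o(1))K_{N^-}(V)\le n\,r_n(V)\le n\sup_{f\in V}\mathbf E_f(\tilde\theta_n-\theta(f))^2=(1+o(1))K_{N^+}(V).$$

*There is a set $\mathcal N$ with $\sum_{n\in\mathcal N,\,n\le T}1/n=o(\log T)$ such that $K_{N^+}(V)/K_{N^-}(V)\to1$ as $n\to\infty$ outside $\mathcal N$. So $\tilde\theta_n$ is efficient along these sample sizes. Moreover, for each $f\in V$ and along all $n$, the law of $(n/\tilde K_n)^{1/2}(\tilde\theta_n-\theta(f))$ tends to the standard normal law.*

We turn to finite schedules. Let $\sigma$ be the mean counting measure of $S\cup\{\pm\infty\}$.

**(L)** The set $S$ is almost surely finite, (H) holds with $\beta=1$, and $\iint\mu(du,dv)/\min(1,v-u)<\infty$. Further, $\mu=\mu_0+\mu_1+\dots+\mu_l$ with $l\ge0$, where:

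- $\mu_0$ is absolutely continuous with respect to $\sigma\times\sigma$;
- for $i\ge1$, $\mu_i$ is the image of a measure $m_i(u)du$ under $u\mapsto(u,g_i(u))$, where $g_i$ is an increasing $C^1$ diffeomorphism of $\mathbb R$ with $g_i(u)>u$ on $W$.

We call the $g_i$ *links*, and take $m_i(u)=0$ unless $u$ and $g_i(u)$ both lie in $W$. Visits at fixed calendar times are allowed; they belong to $\mu_0$.

Let $J$ be the sum of the measure $\mu_0(du,dv)/(F(v)-F(u))$ and its reflection in the diagonal. Decompose it as

$$J(du,dv)=\gamma(u,v)\,du\,\sigma(dv)+J_s(du,dv),$$

where the first marginal of $J_s$ is singular with respect to Lebesgue measure. Put

$$w(u)=\int\gamma(u,v)\sigma(dv),\qquad c_i(u)=\frac{m_i(u)}{F(g_i(u))-F(u)},$$

with $c_i=0$ wherever $m_i=0$.

**Definition.** A point $y\in(A,B)$ is *regular* if:

- $\sigma\{y\}=0$;
- the first marginal of $J_s$ gives mass $o(h)$ to $(y-h,y+h)$ as $h\to0$;
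- $y$ is a Lebesgue point of each $m_i$ and of the map $u\mapsto\gamma(u,\cdot)\in L^1(\sigma)$.

Let $\mathcal G$ be the group generated by the links. The point $x$ is *generic* if every point of $\mathcal Gx\cap W$ is regular, and $g'(x)=1$ whenever $g\in\mathcal G$ fixes $x$.

**Remark 1.** Almost every $x$ is generic. Indeed, almost every point is regular, by Lebesgue's theorem for measures and for Bochner integrals (Diestel and Uhl (1977), Section II.2). The group $\mathcal G$ is countable and preserves null sets. Fixed points with derivative different from one are isolated. Genericity does not depend on $f$, because changing $f$ multiplies $\gamma$ by a positive continuous function on the compact set $W\times(W\cup\{\pm\infty\})$.

**Definition.** The *network* of a generic $x$ has vertex set $\mathcal Gx\cap W$. For $y=g(x)$ put $\lambda_y=g'(x)$, which does not depend on the choice of $g$. The energy of a potential $\phi$ on the vertices is

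$$\mathcal Q(\phi)=\sum_y\lambda_yw(y)|\phi(y)|^2+\sum_y\sum_{i=1}^l\lambda_yc_i(y)|\phi(g_i(y))-\phi(y)|^2 .$$

For $0<t<\kappa(x)$ define $R_f(t)$ by

$$\frac1{R_f(t)}=\inf\big\{\mathcal Q(\phi):\ \phi\text{ finitely supported},\ \phi(x)=1,\ \phi(y)=0\text{ if }\lambda_y\kappa(y)\le t\big\}. \tag{5}$$

Thus links are edges, and $\mu_0$ connects each vertex to ground. The number $R_f(t)$ is the wired effective resistance from $x$ to ground (Lyons and Peres (2016)) after the vertices with $\lambda_y\kappa(y)\le t$ have been grounded. It is nonincreasing in $t$.

**Theorem 2.** *Let* (L) *hold and let $x$ be generic. Then $\tilde\theta_n$ is efficient, and*

$$\lim_{n\to\infty}\frac{n}{(\frac12\log n)^{2k+1}}\,r_n(V)=\sup_{f\in V}\frac1\pi\int_0^{\kappa(x)}t^{2k}R_f(t)\,dt\ \in(0,\infty).$$

When $R_f$ does not depend on $t$, this reads

$$n\,r_n(V)\sim\frac{a_n^{2k+1}}{(2k+1)\pi}\sup_{f\in V}R_f. \tag{6}$$

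Without links, $R_f=1/w(x)$. For current status data with inspection density $b$, this equals $F(x)(1-F(x))/b(x)$. Two links $u+d_1$ and $u+d_2$ with $d_1/d_2$ irrational already give an infinite vertex set.

**Corollary 1.** *Let $x$ be within $d/2$ of the midpoint of $W$, with $A<x-d$, $x+d<B$ and $x\notin\{A,B\}+d\mathbb Z$. Let $Y$ be uniform on $[0,d)$.*

(i) *For the periodic schedule $S=(Y+d\mathbb Z)\cap W$, relation* (6) *holds with $R_f=d\,F(x)(1-F(x))$.*

(ii) *Move each point of $Y+d\mathbb Z$ by an independent uniform variable on $[-\epsilon,\epsilon]$, where $0<\epsilon<d/2$, and then intersect with $W$. Relation* (6) *holds with a constant $R_f$ that satisfies*

$$\lim_{\epsilon\downarrow0}R_f=d\Big(\frac1{F(x)-F(x-d)}+\frac1{F(x+d)-F(x)}\Big)^{-1}<d\,F(x)(1-F(x)).$$

For example, suppose that $x$ is the median and each adjacent period contains 5% of the lifetimes. The two constants then differ by a factor of ten.

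The last theorem uses either of two local conditions at a point $x\in(A,B)$.

**(E)** The function $p$ is continuous and positive at $x$. In this case put $\Lambda(t)=p(x)t^2/f(x)$.

**(C)** On some neighbourhood of $x$, $p=0$ almost everywhere and, for each $\eta>0$, the endpoints of gaps longer than $\eta$ have a bounded intensity. Near $(x,x)$ the measure $\mu$ has a density $m(u,v)$ with $m(u,v)/\nu(v-u)\to1$ as $u,v\to x$. Here $\nu(\ell)/\ell$ is positive, nonincreasing and not integrable on $(0,1]$. In this case put

$$\Lambda(t)=\frac2{f(x)}\int_0^1(1-\cos t\ell)\frac{\nu(\ell)}{\ell}d\ell .$$

**Theorem 3.** *Let* (H) *and either* (E) *or* (C) *hold, and put $M_f(a)=\pi^{-1}\int_1^at^{2k}\Lambda(t)^{-1}dt$. Then $\tilde\theta_n$ is efficient. If $M_f(\infty)=\infty$, which is always so for $k\ge1$, then*

$$n\,r_n(V)\sim\sup_{f\in V}M_f(a_n).$$

*Otherwise $n\,r_n(V)$ has a finite positive limit.*

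**Remark 2.** Under (E) with $k=1$, we get $M_f(a_n)\sim\kappa(x)f(x)\log n/(2\pi p(x))$. By (2), $\kappa(x)\to1/\delta$ as $W$ expands to the line, so (1) is the limiting constant. Belitser's theorem concerns unbounded follow-up and is not formally a special case.

**Remark 3.** Condition (C) holds in case 2 when the ordered visits have a continuous positive density on $A\le u\le v\le B$. It also holds for homogeneous Poisson visits. In both cases $\nu$ is a constant, and

$$M_f(a_n)\sim\frac{f(x)\,a_n^{2k+1}}{2\pi(2k+1)\,\nu\log\log n}.$$

If $\nu(\ell)$ is proportional to $\ell^{-\alpha}$ with $0<\alpha<1$, the risk is of order $(\log n)^{2k+1-\alpha}/n$.

**Remark 4.** All these limits are taken on the scale $\log n$, and we make no claim about moderate samples. In Corollary 1, $n\to\infty$ before $\epsilon\downarrow0$. We do not decide whether $\mathcal N$ can always be removed from Theorem 1.

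## 3 Preliminaries: the information form

Constants $c,C$ may change from line to line, and do not depend on $n$ or $N$. In Lemma 1 and in the upper bound of Theorem 1 they are uniform over $V$. We often write $\mathcal I$ for $\mathcal I_f$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^q}$ of functions of time are taken over $W$.

We use three classical facts (DeVore and Lorentz (1993)).

- A polynomial of degree $N$ bounded by $1$ on $[-1,1]$ has derivative bounded by $N^2$ there (Markov), and is bounded by $\rho^N$ on the ellipse.
- A trigonometric polynomial of degree $N$ bounded by $1$ has derivative bounded by $N$ (Bernstein), and is bounded by $e^{N|\operatorname{Im}z|}$ at complex $z$.
- An analytic function bounded by $1$ inside the ellipse has $j$th Chebyshev coefficient at most $2\rho^{-j}$ in modulus.

**Lemma 1.** *For $H\in C^1(W)$,*

$$\Big|\frac{DH}{DF}\Big|\le C\|H\|_{C^1},\qquad\mathbf E_f\frac{DH}{DF}=0,\qquad\mathcal I(H)\ge4\,\mathbf E\sup_SH^2, \tag{7}$$

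*where the supremum is $0$ if $S$ is empty. For $H\in\mathcal P_N$ and $N\ge\max(k,1)$,*

$$\|H\|_{C^q}\le C_qN^{2q+\beta}\mathcal I(H)^{1/2},\qquad c\le K_N(f)\le CN^{4k+2\beta}. \tag{8}$$

*Proof.* The first bound follows from admissibility. Given $S$, the mean of $DH/DF$ is

$$\int_SH'dy+\sum_{\text{gaps}}(H(v)-H(u))=H(\infty)-H(-\infty)=0.$$

The conditional mean of $|DH/DF|$ is the same expression with absolute values. Splitting it at any $s\in S$ shows that it is at least $2|H(s)|$. Jensen's inequality completes (7).

By Markov's inequality, $H\in\mathcal P_N$ satisfies $|H|\ge\|H\|_\infty/2$ on an interval of length $cN^{-2}$. Then (H) and (7) give $\mathcal I(H)\ge cN^{-2\beta}\|H\|_\infty^2$. Markov's inequality now yields the upper bounds in (8). For the lower bound take $H=(\zeta-\zeta(x))^k$. □

**Lemma 2.** *For each $\epsilon>0$ there is a finite $V_0\subset V$ with the following properties. Each $f_0\in V_0$ satisfies $\|f_0\|_\delta^2<P$ and $\inf_y(1+y^2)f_0(y)>0$. For each $f\in V$ there is $f_0\in V_0$ such that $f(x)/f_0(x)$ and all the ratios $K_N(f)/K_N(f_0)$, $N\ge k$, are within $\epsilon$ of one.*

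*Proof.* A Cauchy density with large scale has small norm $\|\cdot\|_\delta$. Mixing with it shows that the densities with the first two properties are dense in $V$. By the Arzelà–Ascoli theorem, the distribution functions of $V$ form a totally bounded subset of $C^1(W)$. If $\|F-F_0\|_{C^1}\le\epsilon'$, the denominators in (3) for $f$ and $f_0$ agree within a factor $1+O(\epsilon')$. So do $K_N(f)$ and $K_N(f_0)$. □

## 4 Auxiliary results

In this section $f\in V$ is fixed, $N\to\infty$, and $\omega=N\log\rho$. The first lemma says that, near $y$, the space $\mathcal P_N$ consists of the frequencies up to $\omega\kappa(y)$.

**Lemma 3.** *Let $y\in(A,B)$, $0<\epsilon<1/2$ and $a=\omega\kappa(y)$. Let $\chi\in C_c^\infty(A,B)$ be real, with $|\kappa/\kappa(y)-1|\le\epsilon/2$ on its support. For every $q$:*

(i) *If $H\in\mathcal P_N$ and $|t|\ge(1+\epsilon)a$, then $|\widehat{\chi H}(t)|\le C_q|t|^{-q}\|H\|_\infty$.*

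(ii) *If $\Psi$ is real and $\hat\Psi\in L^1$ vanishes for $|t|>(1-\epsilon)a$, then some $H\in\mathcal P_N$ satisfies $\|H-\chi\Psi\|_{C^q}\le C_qN^{-q}\|\hat\Psi\|_1$.*

*Proof.* The space $\mathcal P_N$ is spanned by $\cos j\vartheta$, $j\le N$, and $a=N\vartheta'(y)$. Suppose that either $j\le N$ and $|t|\ge(1+\epsilon)a$, or $j>N$ and $|t|\le(1-\epsilon)a$. Then $|t\pm j\vartheta'|\ge c(|t|+j)$ on the support of $\chi$. For smooth $b$, repeated integration by parts gives

$$\int\chi(u)b(u)e^{i(tu\pm j\vartheta(u))}du=O\big((|t|+j)^{-q}\big)\quad\text{for all }q.$$

The first case gives (i), since the cosine coefficients of $H$ are at most $2\|H\|_\infty$. The second case, with $b=\vartheta'$, shows that the $j$th cosine coefficient of $\chi\Psi$ is $O(j^{-q}\|\hat\Psi\|_1)$ for $j>N$. Truncating the cosine series at $N$ gives (ii). □

Under (L), formula (3) becomes

$$\mathcal I(H)=\frac12\iint(H(u)-H(v))^2dJ+\sum_{i=1}^l\int c_i(u)\big(H(g_i(u))-H(u)\big)^2du. \tag{9}$$

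**Lemma 4.** *Under* (L), *for generic $x$, the sequence $\omega^{-2k-1}K_N(f)$ is bounded, and*

$$\limsup\omega^{-2k-1}K_N(f)\le\frac1\pi\int_0^{\kappa(x)}t^{2k}R_f(t)dt.$$

*Proof.* Let $H_N$ be extremal in (4), with $\mathcal I(H_N)=1$.

*Step 1: local limits.* The function $T=H_N\sin\vartheta$ is an odd trigonometric polynomial in $\vartheta$ of degree at most $N+1$. By Bernstein's inequality, $|T|\ge\|T\|_\infty/2$ on a subinterval of $(0,\pi)$ of length $1/(N+1)$. Let $b$ be the maximum of the sine there. Since $d\zeta=\sin\vartheta\,d\vartheta$ and the sine is concave, the corresponding time interval has length at least $cb/N$. On it $|H_N|\ge\|T\|_\infty/(2b)$. Hence (7) and (H) with $\beta=1$ give $\|T\|_\infty^2\le CN$.

For each vertex $y$ put

$$U_y^N(s)=\omega^{-1/2}H_N(y+\lambda_ys/\omega).$$

The bound for $T$ at complex arguments gives, locally uniformly in $s\in\mathbb C$,

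$$\limsup|U_y^N(s)|\le C_y\exp\{\lambda_y\kappa(y)|\operatorname{Im}s|\}.$$

In particular, $\omega^{-2k-1}K_N(f)=\big((U_x^N)^{(k)}(0)\big)^2$ is bounded. Pass to a subsequence along which it tends to its upper limit. By Montel's theorem and a diagonal argument, we may also assume that $U_y^N\to U_y$ locally uniformly for every $y$. Each $U_y$ is entire, of exponential type at most $\lambda_y\kappa(y)$.

*Step 2: the limiting energy.* Fix $s_0$ and a finite set of vertices. The intervals $I_y=\{y+\lambda_ys/\omega:|s|\le s_0\}$ around these vertices are eventually disjoint. By the chain rule,

$$g_i(y+\lambda_ys/\omega)=g_i(y)+\lambda_{g_i(y)}(s+o(1))/\omega .$$

Since $y$ is a Lebesgue point of $c_i$,

$$\int_{I_y}c_i\,(H_N\circ g_i-H_N)^2du\to\lambda_yc_i(y)\int_{-s_0}^{s_0}(U_{g_i(y)}-U_y)^2ds. \tag{10}$$

Both sides are zero for large $N$ if $g_i(y)\notin W$.

Let $Z_N$ be the set of $v\notin\bigcup I_y$ with $|H_N(v)|\le N^{1/4}$. By (7), $\mathbf P\{\sup_S|H_N|>N^{1/4}\}\to0$. The number of points of $S$ is integrable, and vertices are not atoms of $\sigma$. Hence the complement of $Z_N$ has $\sigma$-measure tending to zero. By the symmetry of $J$, the first term of (9) is at least

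$$\sum_y\int_{I_y}\int_{Z_N}(H_N(u)-H_N(v))^2\gamma(u,v)\,\sigma(dv)\,du.$$

On $Z_N$ we have $\omega^{-1/2}H_N\to0$ uniformly. By regularity, the last display tends to $\sum_y\lambda_yw(y)\int_{-s_0}^{s_0}U_y^2ds$. Add (10), and then enlarge $s_0$ and the finite set. We obtain

$$\int\mathcal Q(U_\cdot(s))\,ds\le1. \tag{11}$$

*Step 3: decay along the network.* Linked gaps have length at least some $\eta>0$. A subject has at most $(B-A)/\eta$ bounded gaps of that length or more. By (7),

$$\sum_i\int c_i\big(H_N^2+(H_N\circ g_i)^2\big)du\le C\,\mathbf E\sup_SH_N^2\le C.$$

Let $\deg y=\mathcal Q(1_{\{y\}})$ be the total conductance at $y$. Passing to the limit as in (10), and using (11), we get

$$\sum_y\deg y\,\|U_y\|_2^2<\infty. \tag{12}$$

*Step 4: separation of frequencies.* We may assume that $R_f$ is finite, since otherwise the asserted bound is infinite. Then $\deg x>0$. Vertices of degree zero do not enter $\mathcal Q$ and may be deleted. For the others, $U_y\in L^2$, and the Paley–Wiener theorem gives $\hat U_y(t)=0$ for almost all $|t|\ge\lambda_y\kappa(y)$.

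By (12), $\sum_y\deg y\,|\hat U_y(t)|^2<\infty$ for almost every $t$. Since $\mathcal Q(\phi)\le2\sum_y\deg y\,|\phi(y)|^2$, the finite truncations of $\hat U_\cdot(t)$ converge to it in energy. Apply (5) to their real and imaginary parts. This gives

$$|\hat U_x(t)|^2\le R_f(|t|)\,\mathcal Q(\hat U_\cdot(t))\quad\text{for almost all }|t|<\kappa(x).$$

By Fourier inversion, the Cauchy–Schwarz inequality, Parseval's identity and (11),

$$U_x^{(k)}(0)^2\le\frac1{2\pi}\int_{|t|<\kappa(x)}t^{2k}R_f(|t|)\,dt.\qquad\square$$

**Lemma 5.** *Under* (L), *for generic $x$,*

$$\liminf\omega^{-2k-1}K_N(f)\ge\frac1\pi\int_0^{\kappa(x)}t^{2k}R_f(t)dt.$$

*Proof.* Take real Schwartz functions $U_y$, all but finitely many of them zero. Take smooth cutoffs $\chi_y$ with small disjoint supports, with $\chi_y=1$ near $y$. Put

$$G_N(u)=\omega^{1/2}\sum_y\chi_y(u)\,U_y\big(\omega(u-y)/\lambda_y\big).$$

We claim that

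$$\mathcal I(G_N)\to\int\mathcal Q(U_\cdot(s))ds. \tag{13}$$

Suppose first that the $U_y$ have compact support. The link terms in (9) converge as in (10). The first term of (9) equals

$$\iint G_N(u)^2dJ-\iint G_N(u)G_N(v)\,dJ.$$

By regularity, the first integral tends to $\sum_y\lambda_yw(y)\|U_y\|_2^2$. For large $s_0$ the second is at most $C\omega\sum_{y,y'}J(I_y\times I_{y'})$ in modulus. Again by regularity,

$$\omega J(I_y\times I_{y'})\le C\int_{I_{y'}}\gamma(y,v)\sigma(dv)+o(1)\to0.$$

This proves (13) for compact supports.

In general, the total weight in (9) of the pairs with an endpoint in $(y-h,y+h)$ is at most $C_yh$, for all $h>0$. Summing over dyadic values of $h$ gives

$$\mathcal I(G_N)\le\sum_yC_y\sup_s(1+s^2)U_y(s)^2 .$$

So (13) extends to Schwartz functions by truncation.

Now choose $0=t_0<t_1<\dots<t_r<\kappa(x)$. For each $j\ge1$, let $\phi_j$ be a real potential allowed in (5) at $t=t_j$. Let $b_j$ be smooth, with compact support in $\{t_{j-1}<|t|<t_j\}$ and with $b_j(-t)=\overline{b_j(t)}$. Put

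$$\hat U_y(t)=\sum_j\phi_j(y)b_j(t).$$

The support of $\hat U_y$ is a compact subset of $|t|<\lambda_y\kappa(y)$. By Lemma 3(ii), $G_N$ is within $o(1)$ of $\mathcal P_N$ in $C^{k+1}$. Also $G_N^{(k)}(x)=\omega^{k+1/2}U_x^{(k)}(0)$. Thus (13) gives

$$\Big(\frac1{2\pi}\sum_j\int(-it)^kb_j\,dt\Big)^2\le\liminf\frac{K_N(f)}{\omega^{2k+1}}\cdot\frac1{2\pi}\sum_j\mathcal Q(\phi_j)\int|b_j|^2dt.$$

The lower limit is finite by Lemma 4, so every $\mathcal Q(\phi_j)$ is positive. Let $b_j$ approach $(it)^k/\mathcal Q(\phi_j)$ in $L^2$ on its band. The lower limit is then at least

$$\frac1\pi\sum_j\mathcal Q(\phi_j)^{-1}\int_{t_{j-1}}^{t_j}t^{2k}dt.$$

Finally, let $\mathcal Q(\phi_j)^{-1}$ approach $R_f(t_j)$, refine the partition and let $t_r\uparrow\kappa(x)$. The lemma follows because $R_f$ is monotone. □

For the rest of this section assume (E) or (C). Under (C), $\int_0^1\ell\nu(\ell)d\ell<\infty$, because the bounded gaps of $S$ have total length at most $B-A$. The function $\nu(\ell)/\ell$ is a mixture of indicators of intervals $(0,r]$, and $\int_0^r(1-\cos t\ell)d\ell\asymp r\min(1,t^2r^2)$. Therefore

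$$\Lambda(t)\asymp\int_0^1\min(1,t^2\ell^2)\frac{\nu(\ell)}\ell d\ell .$$

Under either condition, then, $\Lambda(t)\to\infty$, $\Lambda(t)=O(t^2)$, and $\Lambda(s)\asymp\Lambda(t)$ for $t\le s\le4t$. Consequently

$$M_f((1+\epsilon)a)-M_f((1-\epsilon)a)\le C\epsilon M_f(a),\qquad a\ge2,\ 0<\epsilon\le1/2. \tag{14}$$

Put $\mathcal D(G)=(2\pi)^{-1}\int\Lambda|\hat G|^2dt$.

**Lemma 6.** *Let $\epsilon>0$ and let $\eta$ be sufficiently small. Put $I=(x-\eta,x+\eta)$ and $I'=(x-2\eta,x+2\eta)$. Let $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$. There are $C$ and $t_0$ such that, for all $H\in C^1(W)$ and all real $\Psi\in L^2$ with compactly supported $\hat\Psi$,*

$$\mathcal D(\chi H)\le(1+\epsilon)\mathcal I(H)+C\|H\|^2_{L^2(I')},\qquad\|H\|^2_{L^2(I')}\le C\mathcal I(H), \tag{15}$$

$$\mathcal I(\chi\Psi)\le(1+\epsilon)\mathcal D(\Psi)+C\|\Psi\|_2^2, \tag{16}$$

$$\frac1{2\pi}\int_{|t|>t_0}\Lambda|\widehat{\chi H}|^2dt\le(1+2\epsilon)\mathcal I(H). \tag{17}$$

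*Proof.* Assume (E). Then $\mathcal D(G)=p(x)\|G'\|_2^2/f(x)$. The first part of (15) follows from (3), the product rule and continuity at $x$. The second follows from (7), since $\int_{I'}pH^2\le|I'|\,\mathbf E\sup_SH^2$. If $G$ is supported in $I$, the Cauchy–Schwarz inequality on each gap gives

$$\mathcal I(G)\le\mathbf P\{S\cap I\ne\emptyset\}\int G'^2/f .$$

Since $S$ is closed, the probability decreases to $p(x)$ as $\eta\downarrow0$. This gives (16).

Assume (C). By Parseval's identity,

$$\mathcal D(G)=\frac1{f(x)}\iint_{0<v-u<1}(G(v)-G(u))^2\frac{\nu(v-u)}{v-u}\,du\,dv.$$

If $G$ is supported in $I$, the pairs with $v-u>\eta$ contribute at most $C\|G\|_2^2$ to either $\mathcal D(G)$ or $\mathcal I(G)$. The other contributing pairs lie in $I'$. There the ratio of the weights in the two forms tends to one uniformly as $\eta\downarrow0$. Moreover,

$$|(\chi H)(v)-(\chi H)(u)|\le|H(v)-H(u)|+C(v-u)|H(u)|.$$

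As $\int_0^1\ell\nu(\ell)d\ell<\infty$, this proves (16) and the first part of (15). The left endpoints of gaps with length in $[\eta/2,\eta]$ have intensity bounded below on $I'$. A subject has a bounded number of such gaps, so (7) gives the second part of (15).

To prove (17), complete $C^1(W)$, modulo null elements, to a Hilbert space with norm $\mathcal I^{1/2}$. The inequalities (15) extend to this space. The restriction map into $L^2(I')$ is compact. Indeed, (15) with a fixed larger cutoff $\chi_0$, equal to one on $I'$, bounds $\int(1+\Lambda)|\widehat{\chi_0H}|^2dt$ by $C\mathcal I(H)$. Since $\Lambda\to\infty$, the Riesz–Kolmogorov criterion applies.

Suppose that (17) fails for unit vectors $H_j$ and thresholds $t_j\to\infty$. We may assume that $H_j$ converges weakly to some $H$. Then $\limsup\mathcal I(H_j-H)\le1$ and $\|H_j-H\|_{L^2(I')}\to0$. By (15), $\limsup\mathcal D(\chi(H_j-H))\le1+\epsilon$. Also $\int_{|t|>t_j}\Lambda|\widehat{\chi H}|^2dt\to0$. The triangle inequality gives a contradiction. □

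**Lemma 7.** *If $M_f(\infty)=\infty$, then $K_N(f)\sim M_f(\omega\kappa(x))$. Otherwise $K_N(f)$ is bounded.*

*Proof.* Put $a=\omega\kappa(x)$. Choose $\chi$ as in Lemmas 3 and 6, equal to one near $x$, and take $t_0\ge1$. For $H\in\mathcal P_N$ with $\mathcal I(H)\le1$,

$$|H^{(k)}(x)|\le\frac1{2\pi}\int|t|^k|\widehat{\chi H}(t)|dt.$$

The range $|t|\le t_0$ contributes $O(1)$, by (15). The range $|t|\ge(1+\epsilon)a$ contributes $o(1)$, by Lemma 3(i) and (8). By (17) and the Cauchy–Schwarz inequality, the rest is at most $[(1+2\epsilon)M_f((1+\epsilon)a)]^{1/2}$. With (14), this proves both upper bounds.

Now let $M_f(\infty)=\infty$, and put

$$\Psi(y)=\frac1{2\pi}\int_{t_0<|t|<(1-\epsilon)a}e^{-it(y-x)}\frac{(it)^k}{\Lambda(t)}dt.$$

Then $\Psi^{(k)}(x)=\mathcal D(\Psi)=M_f((1-\epsilon)a)-M_f(t_0)$. If $t_0$ is large, (16) gives $\mathcal I(\chi\Psi)\le(1+2\epsilon)\mathcal D(\Psi)$. By Lemma 3(ii), $\chi\Psi$ is within $o(1)$ of $\mathcal P_N$ in $C^{k+1}$. Hence

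$$K_N(f)\ge(1-o(1))\,M_f((1-\epsilon)a)/(1+2\epsilon).$$

Apply (14) and let $\epsilon\downarrow0$. □

## 5 Proofs of Theorems

We write $\varepsilon_n$ for positive deterministic sequences that are $O((\log n)^{-q})$ for every $q$. The choice of $N^\pm$ gives $\rho^{-N^+}\le\varepsilon_nn^{-1/2}$ and $\rho^{N^-}\le\varepsilon_nn^{1/2}$.

**Upper bound in Theorem 1.** Let $N=N^+$. For $f\in\mathcal F_\delta$ and $|u|<\delta$, Fourier inversion and the Cauchy–Schwarz inequality give

$$|F(y+iu)-F(y)|\le\frac1{2\pi}\int|\hat f(t)|\frac{e^{\delta|t|}-1}{|t|}dt\le C\sqrt P.$$

So $F\circ\zeta^{-1}$ is analytic and uniformly bounded inside the ellipse. Truncating its Chebyshev series gives $F_N\in\mathcal P_N$ with $\|F_N-F\|_{C^{k+1}}\le\varepsilon_nn^{-1/2}$.

Let $e=(e_0,\dots,e_N)$ be an $\mathcal I_f$-orthonormal basis of $\mathcal P_N$. Then $K_N(f)=|e^{(k)}(x)|^2$. Put

$$\xi_i=D_ie/D_iF,\qquad z_i=D_i(F_N-F)/D_iF.$$

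By Lemma 1, the $\xi_i$ have mean zero and identity covariance, $|\xi_i|\le CN^{\beta+2}$, and $|z_i|\le\varepsilon_nn^{-1/2}$. Let $\bar\xi$ be the sample mean. By Hoeffding's inequality, applied to each entry, the event

$$\Omega_n=\Big\{|\bar\xi|\le n^{-2/5},\ \Big\|n^{-1}\sum_i\xi_i\xi_i^{\mathsf T}-\mathrm{Id}\Big\|\le n^{-2/5}\Big\}$$

has probability $1-O(n^{-2})$.

Up to an additive constant, the average log-likelihood of $F_N+\tau\cdot e$ is the concave function

$$L(\tau)=n^{-1}\sum_i\log(1+z_i+\tau\cdot\xi_i).$$

For large $n$, every $\tau$ with $|\tau|\le2n^{-2/5}$ satisfies the constraints defining $\tilde F_n$, by (8) and admissibility. Expanding $(1+z_i+\tau\cdot\xi_i)^{-1}$ to first order shows that, on $\Omega_n$ and for such $\tau$,

$$|\nabla L(\tau)-(\bar\xi-\tau)|\le\varepsilon_nn^{-1/2}.$$

With this $\varepsilon_n$, the outward derivative of $L$ is negative on the sphere $|\tau-\bar\xi|=2\varepsilon_nn^{-1/2}$. By concavity along rays from $\bar\xi$, every constrained maximizer lies within this sphere. Hence, on $\Omega_n$,

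$$\tilde\theta_n-\theta(f)=\bar\xi\cdot e^{(k)}(x)+O(\varepsilon_nn^{-1/2}). \tag{18}$$

The linear term has mean zero and variance $K_N(f)/n\ge c/n$. Off $\Omega_n$, both it and $\tilde\theta_n$ are bounded by a power of $N$; for $\tilde\theta_n$ this is Markov's inequality. Therefore

$$n\mathbf E_f(\tilde\theta_n-\theta(f))^2=(1+o(1))K_N(f)$$

uniformly over $V$.

The summands of the linear term in (18) are bounded by a power of $\log n$, so Lindeberg's theorem applies. On $\Omega_n$ we also have $\max_i|D_i\tilde F_n/D_iF-1|\to0$, whence $\tilde K_n/K_N(f)\to1$. This proves the asymptotic normality. □

**Lower bound in Theorem 1.** Let $N=N^-$. By Lemma 2, it suffices to prove $nr_n(V)\ge(1-o(1))K_N(f_0)$ for a fixed $f_0\in V$ with $\|f_0\|_\delta^2<P$ and $f_0(y)\ge c/(1+y^2)$.

Let $H^*$ be extremal in (4) for $f_0$, with $\mathcal I_{f_0}(H^*)=1$. Put $\zeta_\infty=(\rho+\rho^{-1})/2>1$. Then $|\zeta|\le\zeta_\infty$ in the strip and $\zeta(\pm\infty)=\pm\zeta_\infty$. Define, in the whole strip,

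$$H=H^*\big(1-(\zeta/\zeta_\infty)^{2N}\big),\qquad h=H'.$$

Then $H(\pm\infty)=0$, so $\int h=0$. On $W$ we have $\|H-H^*\|_{C^{k+1}}\le CN^C\zeta_\infty^{-2N}\to0$.

The map $\zeta$ is the composition of $\tanh(\pi z/(4\delta))$ with a conformal map of the unit disc onto the interior of the ellipse. The latter extends analytically across the circle. Hence $|\zeta'(z)|\le Ce^{-\pi|\operatorname{Re}z|/(2\delta)}$ in the strip. By (8) and the growth bound for polynomials on the ellipse,

$$|h(z)|\le CN^{\beta+2}\rho^N|\zeta'(z)|\le\varepsilon_nn^{1/2}e^{-\pi|\operatorname{Re}z|/(2\delta)}.$$

Parseval's identity on horizontal lines gives $\|h\|_\delta^2\le\sup_{|u|<\delta}\int|h(y+iu)|^2dy$. Thus

$$\|h\|_\delta+\|h\|_1+\sup_{\mathbb R}|h/f_0|\le\varepsilon_nn^{1/2}.$$

Put $b_n=n^{-1/2}\log n$. For large $n$, the functions $f_\tau=f_0+\tau h$ with $|\tau|\le b_n$ are densities in $V$. The likelihood ratio of one observation is $1+\tau DH/DF_0$. Its Fisher information is $\mathcal I_{f_\tau}(H)=1+o(1)$, uniformly in $\tau$.

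Apply the van Trees inequality (Gill and Levit (1995)) with the prior $b_n^{-1}\cos^2(\pi\tau/(2b_n))$, whose information is $\pi^2/b_n^2$. It gives

$$r_n(V)\ge\frac{H^{(k)}(x)^2}{n(1+o(1))+\pi^2b_n^{-2}}=(1-o(1))\frac{K_N(f_0)}n.\qquad\square$$

**The exceptional set in Theorem 1.** For large $j$ put $s(j)=\lceil\log^2j\rceil$ and

$$d_j=\log K_{j+s(j)}(V)-\log K_{j-s(j)}(V).$$

Each increment $\log K_{N+1}(V)-\log K_N(V)$ is nonnegative and occurs in at most $2s(m)$ of the $d_j$ with $j\le m$. By (8), $\sum_{j\le m}d_j=O(\log^3m)$. So only $O(m^{1/2}\log^3m)=o(m)$ indices $j\le m$ have $d_j>j^{-1/2}$.

Let $\mathcal N$ consist of the $n$ for which $j_n$ is such an index. The sum of $1/n$ over the $n$ with a given value of $j_n$ is bounded. Hence $\mathcal N$ has the required properties. □

**Proof of Theorem 2.** By Lemmas 4 and 5, for each $f\in V$,

$$(N\log\rho)^{-2k-1}K_N(f)\to\frac1\pi\int_0^{\kappa(x)}t^{2k}R_f(t)dt<\infty.$$

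The limit is positive, because $R_f(t)\ge1/\deg x$. By Lemma 2, the convergence is uniform over $V$ and the limits are bounded. Since $N^\pm\log\rho\sim\frac12\log n$, the two bounds in Theorem 1 agree along all $n$. □

**Proof of Corollary 1.** In (i), condition (L) holds with the single link $g_1(u)=u+d$ and with $m_1=1/d$ on $[A,B-d]$. The measure $\mu_0$ carries the unbounded gaps. The point $x$ is generic, and all $\lambda_y$ equal one.

The network is the chain $(x+d\mathbb Z)\cap W$, joined at its ends to the grounded points $\pm\infty$. Neighbours $u<v$ are connected by the resistance $d(F(v)-F(u))$. By (2), $\kappa(y)\ge\kappa(x)$ at every vertex, so no vertex is grounded when $t<\kappa(x)$. Thus $R_f$ consists of $dF(x)$ and $d(1-F(x))$ in parallel, which gives (i).

In (ii), the spacing $Z$ between successive points has a continuous density on $[d-2\epsilon,d+2\epsilon]$. So (L) holds without links, and $x$ is generic. For small $\epsilon$,

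$$\frac1{R_f}=w(x)=\frac1d\,\mathbf E\Big[\frac1{F(x)-F(x-Z)}+\frac1{F(x+Z)-F(x)}\Big].$$

Let $\epsilon\downarrow0$. The inequality is strict because $F(x-d)>0$. □

**Proof of Theorem 3.** The function $M_f$ depends on $f$ only through the factor $f(x)$. Since $\Lambda(t)=O(t^2)$, it is unbounded for $k\ge1$.

If $M_f(\infty)=\infty$, Lemmas 7 and 2, together with (14), give $K_{N^\pm}(V)\sim\sup_{f\in V}M_f(a_n)$. Otherwise $K_N(V)$ is nondecreasing and bounded, so $K_{N^+}(V)$ and $K_{N^-}(V)$ have the same finite positive limit. In both cases Theorem 1 completes the proof. □
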